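# Exact minimax strength for high dimensional mean testing under dependence

Claude

*Autonomous unpublished manuscript*

**Abstract**

The minimax strength function is the smallest signal strength at which some level-α test has a prescribed power against every mean vector with at least $p^{1-\beta}$ signals. It is the benchmark behind minimax deficiency. This paper determines it for dependent Gaussian data with a known covariance whose eigenvalues are bounded away from zero and infinity. For dense signals ($0<\beta<1/2$) and any short range covariance, the exact constant is given by a convex program over signal patterns. This yields a necessary and sufficient condition for the $L_2$ test to be sharp minimax. For sparse signals ($1/2<\beta<1$, $\beta\ne3/4$) and stationary noise whose autocovariances are summable with a polynomial weight, we find the squared minimax strength up to an additive $o(1)$. The least favourable signals form clusters of minimum energy, and the cluster sizes enter the constant term. For such stationary noise, one test has relative deficiency tending to 1 and absolute deficiency $O(\log\log p)$ at every $\beta\in(0,1)\setminus\{1/2,3/4\}$.

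Keywords: Correlated noise, high dimensionality, minimax deficiency, power enhancement, sharp asymptotics.

## 1 Introduction

Tests for a high dimensional mean are often compared by the signal strength they require. For independent Gaussian coordinates this comparison is well understood. Ingster (1997) found the detection boundary and the limit laws of the likelihood ratio on it. Donoho and Jin (2004) showed that higher criticism (HC) reaches the boundary adaptively.

Qiu, Chen and Qiu, cited below as QCQ, refined the comparison through the minimax relative deficiency (MRD) and the minimax absolute deficiency (MAD). Both measure a test against the minimax strength function, which QCQ expanded for the identity covariance. They showed that the $L_2$ test is sharp optimal for dense signals, and that a combination of the $L_2$, $L_\infty$ and HC tests has MRD tending to 1 and MAD of order at most $\log\log p$.

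Under dependence this benchmark was unavailable. QCQ therefore evaluate each test at one chosen alternative and compare it with the benchmark for independent data. That comparison does not decide whether a test is minimax.

Other work on correlated noise gives leading order results. The closest is Hall and Jin (2010), who found the detection boundary for randomly located sparse signals in stationary noise and discussed clusters of a prescribed shape. Arias-Castro et al. (2011) treated regression designs with weak correlations, and Cai et al. (2014) studied the $L_\infty$ test after a precision matrix transformation. Kotekal and Gao (2023) found minimax rates under equicorrelation. None of these gives the nontrivial worst-case power. The difficulty is that, under dependence, the positions, signs and sizes of the signals can be arranged so that they partly conceal one another.

In this paper we determine the minimax strength function for Gaussian noise with a known, well-conditioned covariance, to the precision that QCQ obtained under independence.

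For dense signals and short range covariances, we find the exact constant and a quadratic test that attains it. The $L_2$ test turns out to be sharp minimax for some dependent models and arbitrarily inefficient for others. For AR(1) noise with coefficient $a$, its limiting MRD equals 1 when $|a|\le\sqrt2-1$ and grows like $(1-|a|)^{-1/6}$ as $|a|\to1$.

For sparse signals with $\beta\neq3/4$ and weakly dependent stationary noise, we find the squared minimax strength up to $o(1)$. In that stationary setting we also construct an adaptive test whose MRD tends to 1 and whose MAD is $O(\log\log p)$, away from $\beta=1/2,3/4$.

Section 2 sets out the hypotheses and introduces signal patterns. Section 3 constructs the adaptive test. Section 4 gives the minimax strength function, Section 5 compares tests, and Section 6 discusses limitations. All proofs are in the supplementary material (SM) that follows the main text.

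## 2 High dimensional hypotheses under dependence

Let $Z\sim\mathcal N(\mu,\Sigma)$ in $\mathbb R^p$, where $\Sigma$ is known, and put $\Omega=\Sigma^{-1}$. For instance, $Z$ may be a scaled sample mean or a scaled difference of two sample means. Write $\|\mu\|_0$ for the number of nonzero coordinates and $s=p^{1-\beta}$. We test $H_0:\mu=0$ against
$$\mathcal U_p(\beta,h)=\{\mu:\ \|\mu\|_0\ge s,\ \ |\mu_j|\ge h\text{ whenever }\mu_j\ne0\}.$$

Fix $0<\alpha<\delta<1$, and let $z_\alpha$ be the upper $\alpha$ quantile of $\mathcal N(0,1)$. The worst-case power of a test $\psi$ is $\inf_{\mu\in\mathcal U_p(\beta,h)}\mathbb E_\mu\psi$. Its supremum over level-$\alpha$ tests is denoted by $\Pi_p(\beta,h)$. Both are nondecreasing in $h$.

Following QCQ, the *least strength* $\mathcal H(\psi)$ is the infimum of those $h$ at which the worst-case power of $\psi$ is at least $\delta$. The *minimax strength* and the two deficiencies are
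$$\mathcal H_\Sigma=\inf\{h:\Pi_p(\beta,h)\ge\delta\},\qquad \mathrm{MRD}(\psi)=\frac{\mathcal H^2(\psi)}{\mathcal H^2_\Sigma},\qquad \mathrm{MAD}(\psi)=\mathcal H^2(\psi)-\mathcal H^2_\Sigma .$$
We suppress their dependence on $(\alpha,\beta,\delta)$.

We write $\|\cdot\|$ for the Euclidean and operator norms and $\|\cdot\|_F$ for the Frobenius norm. For functions on $[-\pi,\pi]$, integrals and $\|\cdot\|_2$ refer to normalized Lebesgue measure. The $p\times p$ Toeplitz matrix of Fourier coefficients of $f$ is $T_p(f)=(\hat f(i-j))$.

**Condition 1 (short range).** The eigenvalues of $\Sigma$ lie in $[\Lambda^{-1},\Lambda]$ for a constant $\Lambda$. For a fixed $k_0$, the coordinates can be placed at distinct points of $\mathbb Z^{k_0}$ so that $\|\Sigma-\Sigma^\circ\|\to0$ for a symmetric matrix $\Sigma^\circ$ of range $p^{o(1)}$. Here a matrix has range $\ell$ if its entries vanish at lattice distances greater than $\ell$.

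**Condition 2 (stationary).** $\Sigma=T_p(f)$ for a fixed even function $f$ with $\Lambda^{-1}\le f\le\Lambda$ and $\sum_j|j|^\gamma|\hat f(j)|<\infty$ for some $\gamma>0$.

Condition 1 allows nonstationary time series, spatial fields and block structures, in any order of the coordinates. It is implied by Condition 2.

A *pattern* is a nonzero, finitely supported vector whose nonzero entries all have modulus at least 1. Patterns enter our results in two ways.

For dense signals, let $\mathcal K_p$ be the closed convex hull of the matrices $vv^{\mathrm T}/\|v\|_0$ over patterns $v\in\mathbb R^p$. Define
$$\kappa^2(\Sigma)=p\min_{\Gamma\in\mathcal K_p}J(\Gamma),\qquad J(\Gamma)=\operatorname{tr}(\Omega\Gamma\Omega\Gamma).\tag{1}$$
Since $J$ is a squared Euclidean norm on symmetric matrices, there is a unique minimizer $\Gamma_*$. Every member of $\mathcal K_p$ has trace at least 1, and $I_p/p\in\mathcal K_p$. Hence $\Lambda^{-1}\le\kappa\le\Lambda$.

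For sparse signals, assume Condition 2 and let $\omega_j$ be the Fourier coefficients of $1/f$. Put
$$e(v,v')=\sum_{i,j}\omega_{i-j}v_iv'_j,\qquad e(v)=e(v,v),\qquad d^2=\inf\{e(v):v\text{ a pattern on }\mathbb Z\}.\tag{2}$$
We call $e(v)$ the *energy* of $v$, and a minimizer a *ground pattern*. The number $d$ is an analogue of the minimum distance of a channel with intersymbol interference (Forney, 1972). Related quadratic programs occur in variable selection (Jin et al., 2014).

**Proposition 1.** *Under Condition 2, $d>0$, and there are finitely many ground patterns $g_1,\dots,g_m$, $m\ge1$, up to translation and a global sign. There is $\eta>0$ such that every pattern $v$ satisfies at least one of the following:*

(i) *$e(v)\ge d^2+\eta$;*

(ii) *$v$ has the same support and signs as a ground pattern $g$, and $e(g,v)\ge d^2$.*

Write $k_i=\|g_i\|_0$ and $\|k\|_q=(\sum_ik_i^q)^{1/q}$. The next two examples are verified in the SM.

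**Example 1** (AR(1) noise). Let $\Sigma_{ij}=a^{|i-j|}$ with $0<|a|<1$. The only ground pattern is a single spike, and $d^2=\omega_0=(1+a^2)/(1-a^2)$.

**Example 2** (AR(2) noise). Let $1/f(\theta)=1+|1-e^{\mathrm i\theta}|^4$. A single spike has energy $\omega_0=7$. The only ground pattern is the adjacent pair $(1,1)$, and $d^2=6$. Thus two adjacent signals carry less information than one.

## 3 Adaptive test

The test has a quadratic main part and two components that are asymptotically inactive under $H_0$. This is the power enhancement principle of Fan et al. (2015), also used by QCQ. The main part is
$$T_Q=\frac{Z^{\mathrm T}QZ-\operatorname{tr}(Q\Sigma)}{\{2\operatorname{tr}(Q\Sigma Q\Sigma)\}^{1/2}},\qquad Q=\Omega\Gamma_*\Omega .\tag{3}$$

The other two components are defined under Condition 2. They examine small connected sets, as in the graphlet screening of Jin et al. (2014). Put
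$$M=T_p(1/f),\qquad D=\lceil(\log p)^{2/\gamma}\rceil,\qquad K_p=\lfloor\log\log p\rfloor .$$
A nonempty set $A\subset\{1,\dots,p\}$ is *connected* if its consecutive elements differ by at most $D$. It is *interior* if it lies in $[D+1,p-D]$. The first component is the event
$$E_1=\{\|Z_A\|>2(\Lambda\log p)^{1/2}\text{ for some connected }A\text{ with }|A|\le K_p\}.$$

For an interior connected set $A$, let
$$V_A=(MZ)_A^{\mathrm T}\{(M\Sigma M)_{AA}\}^{-1}(MZ)_A,$$
which is $\chi^2_{|A|}$ under $H_0$. Let $N(K,t)$ count such sets with $|A|\le K$ and $V_A>t$. The second component is the HC-type event
$$E_2=\Big\{\max_{K,t}\frac{N(K,t)-\mathbb E_0N(K,t)}{\{1+\operatorname{Var}_0N(K,t)\}^{1/2}}>\log p\Big\},$$
where the maximum is over positive integers $K\le K_p$ and $t\le2\log p$.

The proposed test $\psi_*$ rejects if $E_1\cup E_2$ occurs or $T_Q>c_p$, with $c_p$ chosen to give size $\alpha$. The SM shows that $\mathbb P_0(E_1\cup E_2)\to0$ and that $T_Q$ is asymptotically standard normal under $H_0$. Hence $c_p\to z_\alpha$. The test uses none of $\beta$, $h$ and $\delta$.

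## 4 Minimax strength function

### 4.1 Dense signals

Let $\mathcal C$ be the closed convex hull in $L^2$ of the functions $|\sum_jv_je^{\mathrm ij\theta}|^2/\|v\|_0$ over patterns $v$ on $\mathbb Z$.

**Theorem 1.** *Assume Condition 1 and let $0<\beta<1/2$. As $p\to\infty$,*
$$\mathcal H_\Sigma^2=\frac{\sqrt2\,\{z_\alpha-z_\delta+o(1)\}}{\kappa(\Sigma)}\;p^{\beta-1/2},\tag{4}$$
*and the size-$\alpha$ test that rejects for large $T_Q$ has MRD tending to 1. Under Condition 2,*
$$\kappa(\Sigma)\to\kappa_f:=\min_{g\in\mathcal C}\|g/f\|_2 .$$

Sharp constants for Gaussian testing are classically found from extremal problems (Ingster and Suslina, 2003). The new feature of (1) is its feasible set. The least favourable prior would like to put its energy where the noise is large, but its second moments must be realized by patterns. This constraint is related to the classical problem of describing the covariances of binary processes (McMillan, 1955).

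### 4.2 Sparse signals

Let $\rho=\rho^*(\beta)$ be the usual detection boundary. It equals $\beta-1/2$ for $\beta<3/4$ and $(1-\sqrt{1-\beta})^2$ for $\beta>3/4$. Define conjugate exponents
$$q=\max\{2,(1-\beta)^{-1/2}\},\qquad r=q/(q-1).$$

**Theorem 2.** *Assume Condition 2 and let $\beta\in(1/2,1)\setminus\{3/4\}$. As $p\to\infty$,*
$$\mathcal H_\Sigma^2=\frac{\mathcal H^2_{I_p}+2(q-1)\log\|k\|_q}{d^2}+o(1).\tag{5}$$
*Explicitly, for $1/2<\beta<3/4$,*
$$d^2\mathcal H_\Sigma^2=2\rho\log p+\log\Big(2\sum_{i=1}^mk_i^2\Big)+2\log(z_\alpha-z_\delta)+o(1),$$
*and for $3/4<\beta<1$,*
$$d^2\mathcal H_\Sigma^2=2\rho\log p+\frac{\log\log p+2\log P^{-1}(\delta)}{r(r-1)}+2(q-1)\log\|k\|_q+o(1).$$
*Here $P:(0,\infty)\to(\alpha,1)$ is the increasing bijection defined in (S5). It depends only on $\alpha$ and $\beta$.*

For $\Sigma=I_p$, Theorems 1 and 2 reduce to Theorem 1 of QCQ. In general, (5) says that dependence multiplies the signal strength by $d$ and divides the number of signals by $\|k\|_q$. An asymptotically least favourable prior scatters copies of $g_i$ with random signs, at frequencies proportional to $k_i^{q-1}$.

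For randomly located signals, the boundary of Hall and Jin (2010) has $\omega_0$ in place of $d^2$. The two differ whenever $|\omega_j|>\omega_0/2$ for some $j\ne0$, since a pair at distance $j$ then has energy $2\omega_0-2|\omega_j|<\omega_0$. In Example 2,
$$\mathcal H_\Sigma^2=\{\mathcal H_{I_p}^2+2(q-1)\log2\}/6+o(1).$$

## 5 Power comparison

We can now evaluate tests against the true benchmark.

**Theorem 3.** *Under Condition 2, $\mathrm{MRD}(\psi_*)\to1$ for every $\beta\in(0,1)\setminus\{1/2,3/4\}$. For these $\beta$, $\mathrm{MAD}(\psi_*)\to0$ if $\beta<1/2$, and $\mathrm{MAD}(\psi_*)=O(\log\log p)$ if $\beta>1/2$.*

Let $\psi_2$ be the size-$\alpha$ test that rejects for large $\|Z\|^2$. It is the known-covariance form of the tests of Bai and Saranadasa (1996) and Chen and Qin (2010).

**Theorem 4.** *Assume Condition 1 and let $0<\beta<1/2$. Then*
$$\mathrm{MRD}(\psi_2)=\kappa(\Sigma)\{\operatorname{tr}(\Sigma^2)/p\}^{1/2}+o(1).$$
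*This tends to 1 if and only if*
$$\min_{\Gamma\in\mathcal K_p}\big\|\Gamma-\Sigma^2/\operatorname{tr}(\Sigma^2)\big\|_F=o(p^{-1/2}).\tag{6}$$
*In particular, it tends to 1 whenever $\Sigma^2$ is diagonally dominant.*

When (6) holds, no use of the precision matrix improves the worst-case constant of the untransformed $L_2$ test. This includes every diagonal $\Sigma$ with variances in $[\Lambda^{-1},\Lambda]$. Stronger dependence can change the conclusion.

**Corollary 1.** *In Example 1 with $0<\beta<1/2$, the limit $R(a)=\lim_p\mathrm{MRD}(\psi_2)$ exists. It equals 1 for $|a|\le\sqrt2-1$, and $R(a)\asymp(1-|a|)^{-1/6}$ as $|a|\to1$.*

## 6 Discussion

Dependence affects the two signal regimes through different optimization problems. For dense signals, a mixture of patterns tries to reproduce the shape of $\Sigma^2$. For sparse signals, only the finitely many patterns of least energy matter. In both regimes an asymptotically least favourable prior consists of small, scattered clusters.

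The results assume Gaussian noise with a known covariance and exclude $\beta=1/2$ and $\beta=3/4$. Theorems 2 and 3 also require stationarity on a line. We do not claim that the $O(\log\log p)$ bound in Theorem 3 is the smallest possible for an adaptive test, or that (1) can be solved efficiently for general $\Sigma$. The effects of covariance estimation and non-Gaussianity on the constants are not treated here.

# Supplementary material

## S1 Preliminaries

Write $L=\log p$ and $\bar\Phi=1-\Phi$. Positive constants $C$ and $c_0$ do not depend on $p$ or $\mu$ and may change between lines. We use the following standard facts.

**(F1)** Under Condition 2, $\sum_j|j|^\gamma|\omega_j|<\infty$. This is the weighted Wiener lemma (Gelfand et al., 1964). Hence $\sum_{|j|>D}|\omega_j|=O(L^{-2})$, and $M$ and $M\Sigma M$ have bounded absolute row sums.

**(F2)** If $(X,X')$ is a standard Gaussian pair with correlation of modulus at most $\varrho$, then
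$$\mathbb E|U(X)V(X')|\le\|U(X)\|_{1+\varrho}\,\|V(X')\|_{1+\varrho}.$$
This is hypercontractivity (Nelson, 1973).

**(F3)** The absolute correlation of square integrable functions of two jointly Gaussian vectors is at most their largest canonical correlation (Kolmogorov and Rozanov, 1960).

**(F4)** Let $R$ be a correlation matrix and $X_u\sim\mathcal N(0,uR+(1-u)I)$. For smooth $U$ with bounded first and second derivatives,
$$\frac{d}{du}\mathbb EU(X_u)=\frac12\sum_{i\ne j}R_{ij}\,\mathbb E\,\partial_i\partial_jU(X_u).$$
This identity underlies the normal comparison lemma (Leadbetter et al., 1983).

**(F5)** An infinitely divisible law on $\mathbb R$ has no atoms and has full support if it has a Gaussian part, or if its Lévy measure $\nu'$ satisfies $\int_{|z|\le1}|z|\,\nu'(dz)=\infty$ (Sato, 1999, Theorems 24.10 and 27.4).

We also need two Toeplitz relations. For real even functions $w\in L^2$ and $f$ continuous and positive,
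$$T_p(f)^{-1}\preceq T_p(1/f),\qquad p^{-1}\operatorname{tr}[\{T_p(w)T_p(f)\}^2]\to\|wf\|_2^2.\tag{S1}$$
For the first, write $x^{\mathrm T}T_p(f)^{-1}x=\max_y\{2x^{\mathrm T}y-y^{\mathrm T}T_p(f)y\}$ and enlarge the domain of $y$ to $\ell^2(\mathbb Z)$. The second is immediate for trigonometric polynomials. It extends by the bounds $\|T_p(w)\|_F\le\sqrt p\,\|w\|_2$ and $\|T_p(f)\|\le\sup|f|$.

Finally, if $\Omega\preceq\Omega^\circ$, then $Z$ can be generated by adding independent noise to $Z^\circ\sim\mathcal N(\mu,(\Omega^\circ)^{-1})$. An upper bound on the maximin power for $Z^\circ$ therefore applies to $Z$. Hall and Jin (2010) use the same comparison.

## S2 Proof of Theorem 1

Fix $u>0$ and define $h$ by $sh^2\kappa=u\sqrt{2p}$. We show that $\Pi_p(\beta,h)$ and the worst-case power of the $T_Q$ test both tend to $\Phi(u-z_\alpha)$. Monotonicity in $h$ then gives (4) and the MRD statement.

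**Step 1: a near-minimizer made of small patterns.** Approximate $1/x$ on $[\Lambda^{-1},\Lambda]$ by polynomials of slowly growing degree, evaluate them at $\Sigma^\circ$, and add $o(1)I_p$. This gives a matrix $\Omega^\circ$ of integer range $\ell=p^{o(1)}$, $\ell\ge1$, with
$$\Omega\preceq\Omega^\circ\preceq\{1+o(1)\}\Omega .$$
Define $J^\circ$ as in (1) with $\Omega^\circ$ in place of $\Omega$. Then $J\le J^\circ\le\{1+o(1)\}J$. Also $J^\circ(\Gamma')\le J^\circ(\Gamma)$ whenever $0\preceq\Gamma'\preceq\Gamma$.

A finite list of patterns with weights $w_v\ge0$ has *matrix* $\sum w_vvv^{\mathrm T}$ and *count* $\sum w_v\|v\|_0$. The count is at most the trace, and a list of count 1 has its matrix in $\mathcal K_p$.

Start with a list of count 1 whose matrix $\Gamma_0$ satisfies $\|\Gamma_0-\Gamma_*\|_F\le1/p$. Then $\|\Gamma_0\|_F^2\le C/p$, so $\operatorname{tr}\Gamma_0\le C$. We modify this list three times.

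*Deleting corridors.* Tile the lattice by cubes of side $\lceil L\rceil\ell$ with a uniformly random offset. In each cube delete the first $\ell$ layers in every direction, and set the deleted coordinates of all patterns to zero. Call the new matrix $\Gamma_1$. Each coordinate is deleted with probability at most $k_0/L$. So for some offset, both the lost count and $p\|\Gamma_1-\Gamma_0\|_F^2$ are $O(1/L)$. The surviving coordinates form blocks $B$ of size $p^{o(1)}$, on whose union $\Omega^\circ$ is block diagonal.

*Cutting.* Replace each pattern by its nonzero restrictions to the blocks, each with the original weight. The count is unchanged. The new matrix $\Gamma_2$ is the block diagonal part of $\Gamma_1$, and
$$J^\circ(\Gamma_1)=\sum_{B,B'}\big\|(\Omega^\circ_{BB})^{1/2}(\Gamma_1)_{BB'}(\Omega^\circ_{B'B'})^{1/2}\big\|_F^2\ge J^\circ(\Gamma_2).$$

*Discarding.* Discard patterns with $\|v\|^2>L\|v\|_0$. This loses count at most $\operatorname{tr}(\Gamma_2)/L$. Also discard all patterns in blocks whose trace $t_B=\operatorname{tr}(\Gamma_2)_{BB}$ exceeds $L|B|/p$. This loses count at most
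$$\frac pL\sum_B\frac{t_B^2}{|B|}\le\frac pL\|\Gamma_2\|_F^2=O(1/L).$$
Discarding does not increase $J^\circ$.

Rescale the remaining list to count 1. Its matrix $\tilde\Gamma\in\mathcal K_p$ is block diagonal and satisfies
$$J^\circ(\tilde\Gamma)=\{1+o(1)\}\kappa^2/p,\qquad \max_B\operatorname{tr}\tilde\Gamma_{BB}\le p^{-1+o(1)},\qquad\max_v\|v\|^2\le p^{o(1)}.\tag{S2}$$
Since $\Gamma_*$ is the point of least norm in a convex set,
$$J(\tilde\Gamma-\Gamma_*)\le J(\tilde\Gamma)-J(\Gamma_*)=o(1/p).$$
Together with (S2), this gives $\|\Gamma_*\|=o(p^{-1/2})$.

**Step 2: power of $T_Q$.** We have $\operatorname{tr}(Q\Sigma Q\Sigma)=\kappa^2/p$ and $\|Q\|=o(p^{-1/2})$. By Lyapunov's theorem, $T_Q$ is asymptotically standard normal under $H_0$.

The first order condition in (1) is $\operatorname{tr}(Q\Gamma)\ge\kappa^2/p$ for all $\Gamma\in\mathcal K_p$. Applied to the pattern $\mu/h$, it gives, for every $\mu\in\mathcal U_p(\beta,h)$,
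$$m_\mu:=\frac{\mu^{\mathrm T}Q\mu}{(2\kappa^2/p)^{1/2}}\ge u .$$
Under $\mu$, the statistic $T_Q$ is the sum of its null version, $m_\mu$, and a centered linear term. That term has variance $2p\,\mu^{\mathrm T}Q\Sigma Q\mu/\kappa^2=o(m_\mu)$, uniformly in $\mu$. So the worst-case power is at least $\Phi(u-z_\alpha)-o(1)$.

**Step 3: a matching prior.** Put $s'=(1+1/L)s$. Independently in each block $B$, let $\mu_B=\pm hv$ with probability $s'w_v/2$ each, for the listed patterns $v$ in $B$. Let $\mu_B=0$ otherwise. This is possible because $s'\operatorname{tr}\tilde\Gamma_{BB}\to0$ uniformly. The variable $\|\mu\|_0$ has mean $s'$ and variance at most $sp^{o(1)}$. Hence $\mu\in\mathcal U_p(\beta,h)$ with probability tending to 1.

For $Z^\circ$, the likelihood ratio of this mixture is $\prod_B(1+Y_B)$, where
$$Y_B=s'\sum_{v\text{ in }B}w_v\big\{e^{-h^2v^{\mathrm T}\Omega^\circ v/2}\cosh(hv^{\mathrm T}\Omega^\circ Z^\circ)-1\big\}.$$
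Under $H_0$ the $Y_B$ are independent and centered. As $h^2\max_v\|v\|^2\to0$,
$$\sum_B\mathbb E_0Y_B^2=s'^2\sum_{v,v'}w_vw_{v'}\{\cosh(h^2v^{\mathrm T}\Omega^\circ v')-1\}\sim\tfrac12s^2h^4J^\circ(\tilde\Gamma)\to u^2 .$$
For standard normal $X$ and $|a|\le1$, we have $\|e^{-a^2/2}\cosh(aX)-1\|_4\le Ca^2$. Therefore
$$\|Y_B\|_4\le Csh^2\operatorname{tr}\tilde\Gamma_{BB}\le p^{-1/2+o(1)},$$
and $\sum_B\mathbb E_0Y_B^4\to0$.

It follows that $\sum Y_B\Rightarrow\mathcal N(0,u^2)$, while $\sum Y_B^2\to u^2$ and $\max|Y_B|\to0$ in probability. So the log likelihood ratio converges to $\mathcal N(-u^2/2,u^2)$. Le Cam's third lemma and the Neyman–Pearson lemma give $\limsup\Pi_p\le\Phi(u-z_\alpha)$.

**Step 4: the stationary limit.** Let $g$ be a finite convex combination of the generators of $\mathcal C$. Taking all translates of its patterns and restricting them to $\{1,\dots,p\}$ shows that $T_p(g)/p\in\mathcal K_p$. By (S1), $\limsup\kappa\le\|g/f\|_2$. Thus $\limsup\kappa\le\kappa_f$.

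Conversely, let $g_*$ attain $\kappa_f$ and put $w=g_*/(\kappa_ff)^2$. The first order condition gives $\int wg\ge1$ on $\mathcal C$. Hence
$$1\le\operatorname{tr}\{T_p(w)\Gamma_*\}\le J(\Gamma_*)^{1/2}\big(\operatorname{tr}[\{T_p(w)\Sigma\}^2]\big)^{1/2}.$$
Since $\|wf\|_2=1/\kappa_f$, (S1) gives $\liminf\kappa\ge\kappa_f$. ∎

## S3 Ground patterns and screening

Condition 2 is assumed in Sections S3–S5, and $\beta\in(1/2,1)\setminus\{3/4\}$.

**Proof of Proposition 1.** Every pattern satisfies $\|v\|_0\le\|v\|_1\le\|v\|^2\le\Lambda e(v)$. So $d^2\ge1/\Lambda$.

Suppose $e(v)\le3d^2/2$. If the support of $v$ has a gap longer than $D_0$, splitting $v$ there gives
$$e(v)\ge2d^2-C\max_{|j|>D_0}|\omega_j|.$$
This is impossible for large $D_0$. Thus such patterns have only finitely many supports and sign choices, up to translation.

For each choice, the patterns form a closed convex set on which $e$ is strictly convex and coercive. There is a unique minimizer $g$, and $e(g,v-g)\ge0$ on that set. The smallest of these finitely many minima is $d^2$. Choose $\eta\le d^2/2$ below the gap to every larger minimum. ∎

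The *clusters* of $\mu$ are the maximal connected subsets of its support. At most two are not interior. A cluster $A$ is *regular* if $\mu_A/h$ satisfies Proposition 1(ii).

Let $v,v'$ have interior supports and bounded $\ell_1$ norms. Padded with zeros, $Mv$ differs from the convolution $\omega*v$ by $O(L^{-2})$ in $\ell_1$, by (F1). This gives the first relation in
$$v^{\mathrm T}M\Sigma Mv'=e(v,v')+O(L^{-2}),\qquad v^{\mathrm T}M\mu=e(v,\mu_A)+O(\|\mu\|_\infty L^{-2}).\tag{S3}$$
The second holds when $v$ is supported in a cluster $A$, because all other signals are more than $D$ away.

**Lemma S1.** *We have $\mathbb P_0(E_1\cup E_2)\to0$. Moreover, there are constants $K,C_0$, depending only on $\beta$ and Condition 2, with the following property. Let $\tau=dh$ satisfy $\tau^2=2\rho L+\Delta$ with $\Delta=O(\log L)$. Then $\mathbb P_\mu(E_1\cup E_2)\to1$ uniformly over those $\mu\in\mathcal U_p(\beta,h)$ that violate at least one of:*

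(a) *$\|\mu\|_\infty\le3(\Lambda L)^{1/2}$ and every cluster has fewer than $K$ points;*

(b) *there are at most $sL^{C_0}e^{-(r-1)\Delta/2}$ interior clusters;*

(c) *at most $s/L$ interior clusters are not regular.*

*Proof.* Chebyshev's inequality gives $\mathbb P_0(E_2)\le2K_p/L$. Gaussian concentration gives
$$\mathbb P_0(E_1)\le pK_pD^{K_p}\exp\{-(2\sqrt L-\sqrt{K_p})^2/2\}=p^{-1+o(1)}.$$

Take $K=\lceil5\Lambda d^2/\rho\rceil$, so that $Kh^2>9\Lambda L$ for large $p$. If (a) fails, some connected set with $|A|\le K$ has $\|\mu_A\|>3(\Lambda L)^{1/2}$. Then $E_1$ occurs with probability tending to 1.

Now assume (a). Put $t=\lfloor2r^2\rho L\rfloor\le2L$, $N=N(K,t)$, and
$$B_p=p^{(1-r^2\rho)/2}=s\,p^{-(r-1)^2\rho}\ge1 .$$
The two expressions agree in both ranges of $\beta$.

Each coordinate lies in at most $K^2D^K$ of the sets counted by $N$. Chi-square tail bounds therefore give $\mathbb E_0N\le B_p^2L^C$. The largest canonical correlation of $(MZ)_A$ and $(MZ)_{A'}$ is at most $\Lambda^3\sum_{i\in A,j\in A'}|(M\Sigma M)_{ij}|$. By (F1), its sum over $A'$ is at most $L^C$. So (F3) gives
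$$\operatorname{Var}_\mu N\le L^C\,\mathbb E_\mu N\quad\text{for every }\mu .$$
By Chebyshev's inequality there is a constant $C'$ such that $\mathbb P_\mu(E_2)\to1$ uniformly when
$$\mathbb E_\mu N-\mathbb E_0N\ge B_pL^{C'}.\tag{S4}$$

Every set contributes a nonnegative amount to the left side, since a noncentral chi-square variable is stochastically larger than a central one. For an interior cluster $A$, put $v=\mu_A/h$. Then $V_A^{1/2}\ge v^{\mathrm T}MZ/(v^{\mathrm T}M\Sigma Mv)^{1/2}$. By (S3) and $h\sqrt{e(v)}\ge\tau$,
$$\mathbb P_\mu(V_A>t)\ge\bar\Phi\big\{\sqrt t-h\sqrt{e(v)}+O(L^{-3/2})\big\}\ge c_0L^{-1/2}(B_p/s)\,e^{(r-1)\Delta/2}.$$
If $A$ is not regular, then $e(v)\ge d^2+\eta$, and the bound improves to $p^{c_0}B_p/s$. The null probability $p^{-r^2\rho+o(1)}$ is negligible in comparison with either bound. Thus, with $C_0=C'+1$, a violation of (b) or (c) implies (S4). ∎

## S4 The limit experiment

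Fix $x\in\mathbb R$ and put $\chi=e^{r(r-1)x/2}$. Set
$$\tau^2=2\rho L+\frac{\log L}{r(r-1)}\,\mathbb 1(\beta>3/4)+x .$$

For $\beta<3/4$, let $\varphi_0(t)=\mathrm it(\mathrm it-1)/4$ and $\varphi_1(t)=\mathrm it/2$. For $\beta>3/4$, let $\nu$ be the measure on $(0,\infty)$ with $\nu(z,\infty)=\pi^{-1/2}(2z)^{-r}$, and let
$$\varphi_0(t)=\int\{(1+z)^{\mathrm it}-1-\mathrm itz\}\,\nu(dz),\qquad\varphi_1(t)=\int z\{(1+z)^{\mathrm it}-1\}\,\nu(dz).$$

For $c>0$, let $\xi_c$ and $\zeta_c$ be independent with characteristic functions $e^{c\varphi_0}$ and $e^{c\varphi_1}$. By (F5), $\xi_c$ has a unique upper $\alpha$ quantile $t_c$. Define
$$P(c)=\mathbb P(\xi_c+\zeta_c>t_c).\tag{S5}$$
For $\beta<3/4$, this is $\Phi(\sqrt{c/2}-z_\alpha)$. These limit laws are those of the independent problem (Ingster, 1997). We derive the form needed here.

**Lemma S2.** *The law of $\xi_c+\zeta_c$ has density $e^z$ with respect to that of $\xi_c$. The function $P$ is a continuous increasing bijection from $(0,\infty)$ to $(\alpha,1)$.*

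*Proof.* The first claim is the identity $\varphi_0(t)+\varphi_1(t)=\varphi_0(t-\mathrm i)$. So $P(c)$ is the Neyman–Pearson power of this binary experiment.

The experiment at $c+c'$ is equivalent to the product of those at $c$ and $c'$. The Hellinger affinity at $c$ is $e^{-c_0c}$. These two facts give continuity and the limits at $0$ and $\infty$. The most powerful test in the product is almost surely unique. By full support it is not a function of the first factor alone. Hence $P(c+c')>P(c)$. ∎

Let $X$ be standard normal. For $\lambda\sim ys/p$ with fixed $y>0$, put
$$l(z)=e^{-\tau^2/2}\cosh(\tau z),\qquad F=\log(1-\lambda+\lambda l),\qquad G=\min(1,sl/p).$$
These functions are even and nondecreasing in $|z|$. They satisfy
$$|F'|\le C\tau G,\qquad G(z+b)\le e^{\tau|b|}G(z).\tag{S6}$$

**Lemma S3.** *For each real $t$,*
$$p\{\mathbb Ee^{\mathrm itF(X)}-1\}\to\chi y^r\varphi_0(t),\qquad s\{\mathbb Ee^{\mathrm itF(\tau+X)}-1\}\to\chi y^{r-1}\varphi_1(t).$$
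*Also $\mathbb EG(X)\le s/p$ and $p\,\mathbb EG^2(X)\le s\,\mathbb EG(\tau+X)=O(1)$.*

*Proof.* Put $Y=\lambda\{l(X)-1\}$, so that $\mathbb EY=0$ and $Y\ge-\lambda$. For even $U$ we have $\mathbb EU(\tau+X)=\mathbb E\{l(X)U(X)\}$, and $l(X)=1+Y/\lambda$. It therefore suffices to prove
$$p\,\mathbb E\{(1+Y)^{\mathrm it}-1-\mathrm itY\}\to\chi y^r\varphi_0(t),\qquad p\,\mathbb E[Y\{(1+Y)^{\mathrm it}-1\}]\to\chi y^r\varphi_1(t),\tag{S7}$$
together with $p\,\mathbb E\min(Y_0,Y_0^2)=O(1)$, where $Y_0=sl(X)/p$.

Let $\beta<3/4$. Then $p\,\mathbb EY^2=p\lambda^2(\cosh\tau^2-1)\to\chi y^2/2$, and likewise $p\,\mathbb EY_0^2=O(1)$. For small $\epsilon>0$,
$$p\,\mathbb E|Y|^{2+\epsilon}\le C\{\lambda e^{(3+\epsilon)\tau^2/2}\}^\epsilon\to0,$$
because $-\beta+3(\beta-1/2)<0$. Taylor expansion gives (S7).

Let $\beta>3/4$ and put $w=\tau/2+\beta L/\tau$. Expanding gives $w/\tau\to r$ and
$$w^2=2L-\log L-r(r-1)x+o(1).$$
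So $2p\bar\Phi(w)\to\chi/\sqrt\pi$. For each $z>0$,
$$p\,\mathbb P(Y>z)=2p\,\bar\Phi\Big(w+\frac{\log(2z/y)+o(1)}\tau\Big)\to\chi y^r\nu(z,\infty).$$
Concavity of $\log\bar\Phi$ gives, for all $z>0$,
$$p\,\mathbb P(Y_0>z)\le2p\,\bar\Phi(w+\tau^{-1}\log z)\le Cz^{-r_p},$$
where $r_p=\Phi'(w)/\{\tau\bar\Phi(w)\}\to r\in(1,2)$. This proves the bound for $Y_0$. It also bounds the tail of $Y$, since $Y\le CY_0$.

Both integrands in (S7) vanish at zero and have derivative $O\{\min(z,1)\}$ on $z>0$. Negative values of $Y$ contribute $O(p\lambda^2)=o(1)$. Integration by parts and dominated convergence give (S7). ∎

Let $\mathcal G$ be the set of interior translates of $g_1,\dots,g_m$. A translate of $g_i$ has *type* $i$. Put
$$y_i=k_i^{q-1}/\|k\|_q^q,\qquad\lambda_i=(1+1/L)\,y_is/p,\qquad c=\chi\|k\|_q^{-r}.$$
Since $q$ and $r$ are conjugate,
$$\sum_iy_ik_i=1,\qquad\chi y_i^{r-1}=ck_i,\qquad\chi\sum_iy_i^r=c.\tag{S8}$$
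The middle identity makes each signal coordinate contribute equally, whichever ground pattern it belongs to.

For $g$ of type $i$, let $F_g$ be the function $F$ with $\lambda=\lambda_i$. Define $S(z)=\sum_{g\in\mathcal G}F_g(z_g)$. The next lemma shows that $S$ behaves as if its arguments were independent, although neighbouring arguments remain strongly correlated.

**Lemma S4.** *Fix $\varrho\in(0,1)$. Let $\mathbf X=(X_g)$ be centered Gaussian with unit variances and correlation matrix $R$. Suppose that $R$ has bounded absolute row sums and $|R_{gg'}|\le\varrho$ for $g\ne g'$. Let $\mathcal S\subset\mathcal G$, and let $b=(b_g)$ be deterministic with*
$$\sum_g|b_g|\le sp^{o(1)},\qquad |b_g|=\tau+o(1/\tau)\ \text{ uniformly on }\mathcal S,\qquad|b_g|\le\varrho\tau\ \text{ off }\mathcal S .$$
*If $\mathcal S$ is empty, then $S(b+\mathbf X)\Rightarrow\xi_c$. If $\sum_{g\in\mathcal S}\|g\|_0\sim s$, then $S(b+\mathbf X)\Rightarrow\xi_c+\zeta_c$.*

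*Proof.* Put $\bar G(z)=\mathbb EG(z+X)$, which is nondecreasing in $|z|$. By Lemma S3 and (S6), $\bar G(b_g)\le C/s$ for every $g$. Hölder's inequality applied to $\bar G(z)=e^{-z^2/2}\mathbb E\{G(X)e^{zX}\}$ gives
$$\bar G(\varrho\tau)\le\bar G(0)^{1-\varrho}\bar G(\tau)^\varrho e^{\varrho(1-\varrho)\tau^2/2}\le\frac Cs\Big(\frac{s^2}pe^{\tau^2/2}\Big)^{1-\varrho}\le\frac{p^{-c_0}}s.\tag{S9}$$
The last step uses $\rho<2\beta-1$. This is clear for $\beta<3/4$. For $\beta>3/4$, it follows from $\rho-(2\beta-1)=(3\sqrt\rho-1)(\sqrt\rho-1)$.

*Removing the correlations.* Put $n_g=\|G(b_g+X)\|_{1+\varrho}$. By (F4), (S6) and (F2), replacing $R$ by the identity changes $\mathbb Ee^{\mathrm itS}$ by at most
$$C\tau^2\sum_{g\ne g'}|R_{gg'}|n_gn_{g'}\le C\tau^2\sum_gn_g^2 .$$
At most $sp^{o(1)}$ indices have $|b_g|>1$. For these, $G\le1$ gives $n_g^2\le Cs^{-2/(1+\varrho)}$.

For the remaining $O(p)$ indices, put $\vartheta=(1-\varrho)/(1+\varrho)$. By (S6), interpolation of norms and Lemma S3,
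$$n_g^2\le e^{2\tau}\{\mathbb EG(X)\}^{2\vartheta}\{\mathbb EG^2(X)\}^{1-\vartheta}\le p^{-1+o(1)}(s^2/p)^\vartheta .$$
Both sums are polynomially small in $p$. So we may take the $X_g$ to be independent.

*Simplifying the means.* The characteristic function is now a product. The factor $\mathbb Ee^{\mathrm itF_g(z+X)}$ is even in $z$, and its derivative has modulus at most $C\tau\bar G(z)$. Replace $|b_g|$ by $\tau$ on $\mathcal S$ and by $0$ elsewhere. By (S9), the product changes by at most
$$C\tau\{|\mathcal S|\,o(1/\tau)/s+p^{-c_0+o(1)}\}=o(1).$$
Each type has $\{1+o(1)\}p$ members outside $\mathcal S$. Lemma S3 and (S8) now give the limit $e^{c\varphi_0}$ or $e^{c\varphi_0+c\varphi_1}$, respectively. ∎

## S5 Proof of Theorem 2

Let $h=\tau/d$, with $\tau$ and $c$ as in Section S4. We prove
$$\Pi_p(\beta,h)\to P(c).\tag{S10}$$
As $x$ is arbitrary, Lemma S2 and monotonicity in $h$ then locate $\mathcal H_\Sigma$ at
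$$x=\frac{2\log P^{-1}(\delta)}{r(r-1)}+2(q-1)\log\|k\|_q+o(1).$$
This gives the two explicit expansions. Comparing them with the case $f\equiv1$ gives (5).

Distinct members of $\mathcal G$ have equal energy and are not proportional. Also $e(g,g')\to0$ as their distance grows. Hence there is $\varrho_0<1$, independent of $p$, with $|e(g,g')|\le\varrho_0d^2$ for $g\ne g'$. Put $\varrho=(1+\varrho_0)/2$.

**No test does better than $P(c)$.** By (S1), it suffices to consider $Z^\circ\sim\mathcal N(\mu,M^{-1})$. The variables $W_g=g^{\mathrm T}MZ^\circ/d$ have unit variances and correlations $R_{gg'}=e(g,g')/d^2$. This matrix satisfies the assumptions of Lemma S4.

Let the $\varepsilon_g$ be independent. For $g$ of type $i$, let $\varepsilon_g=\pm1$ with probability $\lambda_i/2$ each, and $\varepsilon_g=0$ otherwise. Put $\mu=h\sum_g\varepsilon_gg$ and $\mathcal S=\{g:\varepsilon_g\ne0\}$. Condition this prior on the following three events:

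- the supports of the members of $\mathcal S$ are more than $D$ apart;
- $\sum_{g\ne g'}|\varepsilon_g\varepsilon_{g'}R_{gg'}|\le L^{-2}$;
- $s\le\sum_{g\in\mathcal S}\|g\|_0\le(1+2/L)s$.

They fail with probabilities $O(Ds^2/p)$, $O(L^2s^2/p)$ and $O(L^2/s)$, by the union bound, Markov's inequality and Chebyshev's inequality. The conditioned prior is supported on $\mathcal U_p(\beta,h)$. Denote its mixture law by $\mathbb P_1$.

Given $\varepsilon$, the mean of $W$ is $b=\tau R\varepsilon$, and $\sum|b_g|\le C\tau s$. The second event gives $|b_g|=\tau\{1+O(L^{-2})\}$ on $\mathcal S$. If $g\notin\mathcal S$, at most one member of $\mathcal S$ lies within distance $D/3$ of $g$, so $|b_g|\le\{\varrho_0+o(1)\}\tau$. Lemma S4 thus applies along every sequence of admissible $\varepsilon$. Hence $S(W)\Rightarrow\xi_c+\zeta_c$ under $\mathbb P_1$.

The likelihood ratio given $\varepsilon$ is $\exp(\tau\varepsilon^{\mathrm T}W-\tau^2\varepsilon^{\mathrm T}R\varepsilon/2)$. By the second event, it is at most
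$$e^{o(1)}\prod_g\exp(\tau\varepsilon_gW_g-\tau^2\varepsilon_g^2/2).$$
The average of this product under the unconditioned prior is $e^{S(W)}$. So $\mathcal L=d\mathbb P_1/d\mathbb P_0$ satisfies $\mathcal L\le e^{S(W)+o(1)}$ everywhere.

For any level-$\alpha$ test $\psi$,
$$\mathbb E_1\psi\le\alpha e^{t_c}+\mathbb E_1(1-e^{t_c}/\mathcal L)_+\le\alpha e^{t_c}+\mathbb E(1-e^{t_c-\xi_c-\zeta_c})_++o(1).$$
By Lemma S2, the right side is $P(c)+o(1)$.

**A test attaining $P(c)$.** Return to $Z$, and now put $W_g=g^{\mathrm T}MZ/(g^{\mathrm T}M\Sigma Mg)^{1/2}$. By (F1) and (S3), its correlation matrix satisfies the assumptions of Lemma S4.

Reject if $E_1\cup E_2$ occurs or $S(W)$ exceeds the smallest threshold that gives level $\alpha$. By Lemmas S1 and S4, this threshold tends to $t_c$. By Lemma S1, it remains to bound the power along sequences $\mu\in\mathcal U_p(\beta,h)$ satisfying (a)–(c).

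Write $W=b+\mathbf X$ with $b=\mathbb E_\mu W$. Conditions (a) and (b) give
$$\sum_g|b_g|\le C\|\mu\|_1\le sp^{o(1)}.$$
By (a) and (c), regular interior clusters contain at least $s-2K-Ks/L$ coordinates. Each has the support and signs of $\pm g$ for some $g\in\mathcal G$. Choose a set $\mathcal S$ of these $g$ with $\sum_{\mathcal S}\|g\|_0\sim s$. Proposition 1(ii) and (S3) give
$$|b_g|\ge\tau':=\tau-CL^{-3/2},\qquad g\in\mathcal S .$$

Define $b'_g=\tau'\operatorname{sgn}(b_g)$ on $\mathcal S$ and $b'_g=b_g\mathbb 1(|b_g|\le1)$ elsewhere. Lemma S4 gives $S(b'+\mathbf X)\Rightarrow\xi_c+\zeta_c$.

It remains to compare $b$ with $b'$. Let $0\le z'\le z$. The difference $F(z'+X)-F(z+X)$ is nonpositive when $z'+X\ge0$. Otherwise $|z'+X|\le|X|$, and the difference is at most $\lambda l(X)+2\lambda$. So its positive part has mean at most $3\lambda$. The same holds for $z\le z'\le0$ by symmetry.

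The vectors $b$ and $b'$ differ at no more than $sp^{o(1)}$ indices. Therefore
$$\mathbb E\{S(b'+\mathbf X)-S(b+\mathbf X)\}_+\le s^2p^{-1+o(1)}\to0 .$$
The power is thus at least $P(c)-o(1)$, which proves (S10). ∎

## S6 Proofs for Section 5 and the examples

**Proof of Theorem 3.** For $\beta<1/2$, use $c_p\to z_\alpha$ and Step 2 of Section S2. The MAD tends to zero because the MRD is bounded and $\mathcal H_\Sigma\to0$.

For $\beta>1/2$, apply Lemma S1 with $\Delta=2(C_0+1)(\log L)/(r-1)$. Condition (b) then allows at most $s/L$ interior clusters, whereas (a) forces at least $s/K-2$. So every $\mu\in\mathcal U_p(\beta,h)$ violates one of them, and the worst-case power tends to 1. Hence
$$d^2\mathcal H^2(\psi_*)\le2\rho L+O(\log L).$$
Since $\mathcal H(\psi_*)\ge\mathcal H_\Sigma$, Theorem 2 completes the proof. ∎

**Proof of Theorem 4.** The decomposition in Step 2 of Section S2, with $I_p$ in place of $Q$, shows that the power of $\psi_2$ is
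$$\Phi\big[\|\mu\|^2/\{2\operatorname{tr}(\Sigma^2)\}^{1/2}-z_\alpha\big]+o(1),$$
uniformly in $\mu$. The minimum of $\|\mu\|^2$ over $\mathcal U_p(\beta,h)$ is $\lceil s\rceil h^2$. Together with (4), this gives the MRD formula.

Put $\Gamma_\Sigma=\Sigma^2/\operatorname{tr}(\Sigma^2)$. Expanding the square gives
$$\operatorname{tr}(\Sigma^2)J(\Gamma)=1+2(\operatorname{tr}\Gamma-1)+\operatorname{tr}(\Sigma^2)J(\Gamma-\Gamma_\Sigma).$$
The last term is of order $p\|\Gamma-\Gamma_\Sigma\|_F^2$. On $\mathcal K_p$ we also have $0\le\operatorname{tr}\Gamma-1\le\sqrt p\,\|\Gamma-\Gamma_\Sigma\|_F$. Minimizing over $\mathcal K_p$ proves criterion (6).

A symmetric diagonally dominant matrix with nonnegative diagonal is a nonnegative combination of matrices $vv^{\mathrm T}$ in which $v$ has one or two nonzero entries, each $\pm1$. For such lists the count equals the trace. So $\Gamma_\Sigma\in\mathcal K_p$ when $\Sigma^2$ is diagonally dominant. ∎

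**Proof of Corollary 1.** Theorems 1 and 4 give $R(a)=\kappa_f\|f\|_2\ge1$. Changing the signs of alternate coordinates lets us assume $a>0$. Then
$$f(\theta)=\frac{1-a^2}{(1-a)^2+a|1-e^{\mathrm i\theta}|^2},\qquad\|f\|_2^2=\frac{1+a^2}{1-a^2}.$$
A run of $\ell$ ones generates the Fejér kernel $\mathcal F_\ell\in\mathcal C$, whose Fourier coefficients are $(1-|j|/\ell)_+$.

For $j\ge0$, the Fourier coefficients of $f^2/\|f\|_2^2$ are $\sigma_j=a^j(1+bj)$, where $b=(1-a^2)/(1+a^2)$. Their second differences are
$$\sigma_j-2\sigma_{j+1}+\sigma_{j+2}=a^j(1-a)\{(1-a)(1+bj)-2ab\}.$$
These are all nonnegative when $a\le\sqrt2-1$. Summing by parts twice then represents $f^2/\|f\|_2^2$ as a mixture of Fejér kernels. So $\kappa_f\le1/\|f\|_2$, and $R(a)=1$.

Now let $\epsilon=1-a\le1/2$. We have $\|\mathcal F_\ell\|_2\le\sqrt\ell$ and $|1-e^{\mathrm i\theta}|^2\mathcal F_\ell\le4/\ell$. Therefore
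$$\kappa_f\le\|\mathcal F_\ell/f\|_2\le\epsilon\sqrt\ell+4/(\epsilon\ell).$$

For a lower bound, consider a window of length $\ell$ starting at a support point of a pattern $v$. Either the average of $v$ over the window has modulus at least 1, or the window contains a jump $|v_{j+1}-v_j|\ge1$. Each jump lies in at most $\ell$ windows. By Parseval's identity, the function
$$w=\mathcal F_\ell/\ell+\ell|1-e^{\mathrm i\theta}|^2$$
satisfies $\int wg\ge1$ for all $g\in\mathcal C$. The Cauchy–Schwarz inequality gives
$$1/\kappa_f\le\|wf\|_2\le2/(\epsilon\sqrt\ell)+4\ell\epsilon .$$
Taking $\ell=\lceil\epsilon^{-4/3}\rceil$ in both bounds yields $\kappa_f\asymp\epsilon^{1/3}$. Since $\|f\|_2\asymp\epsilon^{-1/2}$, the result follows. ∎

**Verification of Example 1.** We have $(1-a^2)e(v)=\sum_j(v_j-av_{j-1})^2$. The terms at the first support point and just after the last one sum to at least $1+a^2$. If $\|v\|_0\ge2$, equality would force the first entry to have modulus 1 and the next coordinate to have modulus $|a|$. No pattern has such an entry.

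**Verification of Example 2.** Here $e(v)=\|v\|^2+\sum_j(v_{j-1}-2v_j+v_{j+1})^2$. A single spike has energy at least 7.

Two adjacent entries $x,z$ have energy $3(x^2+z^2)+4(x-z)^2\ge6$, with equality only at $\pm(1,1)$. Two nonadjacent entries have energy at least 12.

Suppose $\|v\|_0\ge3$. At either end of the support, let $x$ be the end entry and $y$ its inner neighbour. That end contributes at least
$$x^2+(y-2x)^2+\tfrac12(y^2-1)_+\ge\tfrac73x^2-\tfrac12\ge\tfrac{11}6$$
to $e(v)-\|v\|_0$. Hence $e(v)\ge3+11/3>6$.

# References

Arias-Castro, E., Candès, E. J., and Plan, Y. (2011). Global testing under sparse alternatives: ANOVA, multiple comparisons and the higher criticism. *Ann. Statist.*, 39:2533–2556.

Bai, Z. and Saranadasa, H. (1996). Effect of high dimension: by an example of a two sample problem. *Statist. Sinica*, 6:311–329.

Cai, T. T., Liu, W., and Xia, Y. (2014). Two-sample test of high dimensional means under dependence. *J. R. Stat. Soc. Ser. B*, 76:349–372.

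Chen, S. X. and Qin, Y.-L. (2010). A two-sample test for high-dimensional data with applications to gene-set testing. *Ann. Statist.*, 38:808–835.

Donoho, D. and Jin, J. (2004). Higher criticism for detecting sparse heterogeneous mixtures. *Ann. Statist.*, 32:962–994.

Fan, J., Liao, Y., and Yao, J. (2015). Power enhancement in high-dimensional cross-sectional tests. *Econometrica*, 83:1497–1541.

Forney, G. D. (1972). Maximum-likelihood sequence estimation of digital sequences in the presence of intersymbol interference. *IEEE Trans. Inform. Theory*, 18:363–378.

Gelfand, I., Raikov, D., and Shilov, G. (1964). *Commutative Normed Rings*. Chelsea.

Hall, P. and Jin, J. (2010). Innovated higher criticism for detecting sparse signals in correlated noise. *Ann. Statist.*, 38:1686–1732.

Ingster, Y. I. (1997). Some problems of hypothesis testing leading to infinitely divisible distributions. *Math. Methods Statist.*, 6:47–69.

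Ingster, Y. I. and Suslina, I. A. (2003). *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. Springer.

Jin, J., Zhang, C.-H., and Zhang, Q. (2014). Optimality of graphlet screening in high dimensional variable selection. *J. Mach. Learn. Res.*, 15:2723–2772.

Kolmogorov, A. N. and Rozanov, Y. A. (1960). On strong mixing conditions for stationary Gaussian processes. *Theory Probab. Appl.*, 5:204–208.

Kotekal, S. and Gao, C. (2023). Minimax rates for sparse signal detection under correlation. arXiv:2110.12966.

Leadbetter, M. R., Lindgren, G., and Rootzén, H. (1983). *Extremes and Related Properties of Random Sequences and Processes*. Springer.

McMillan, B. (1955). History of a problem. *J. Soc. Indust. Appl. Math.*, 3:119–128.

Nelson, E. (1973). The free Markoff field. *J. Funct. Anal.*, 12:211–227.

Qiu, J., Chen, S. X., and Qiu, Y. Optimally adaptive test for high dimensional hypotheses via minimax deficiency. Manuscript. (QCQ)

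Sato, K. (1999). *Lévy Processes and Infinitely Divisible Distributions*. Cambridge University Press.
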